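# Learning the Optimal Policy from Limited Demonstrations: A Nearly Sharp Threshold under Q\*-Realizability and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when reinforcement learning (RL) can turn a fixed batch of few and inaccurate demonstrations into a near-optimal policy. We consider finite-horizon MDPs in which a finite or linear class of complexity $D$ contains the optimal action-value function $Q^*$. We assume that errors in this class are nowhere larger than $\kappa$ times their mean at some step of an optimal episode. The demonstrator may depart from the optimal policy, in any way, in a fraction $\eta$ of its episodes. If $2\eta\kappa$ is bounded away from $1$, then $\tilde O(D\kappa)$ reward-free demonstrations and $n$ ordinary episodes recover $Q^*$ uniformly at rate $n^{-1/2}$. Thus the number of demonstrations does not depend on the target accuracy, and the demonstrator's mistakes leave no error floor. If $2\eta(1-\eta)\kappa\ge1$, exponentially many episodes can be necessary, even with unlimited demonstrations. For linear classes we show that the number of demonstrations is optimal up to polylogarithmic factors. We also give a polynomial-time algorithm, which needs more demonstrations by a factor of the horizon and tolerates fewer errors.

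## 1 Introduction

Learning from Demonstration (LfD) is most useful when trial and error alone would take too long. Kim et al. [1] pointed out three requirements that limit it in practice: an optimal expert, abundant demonstrations, and an expert who remains available during training. Their algorithm, Approximate Policy Iteration with Demonstration (APID), aims to remove all three by imposing the demonstrations as soft constraints on a value function fitted to RL data. Similar losses are now common in deep RL [2]. However, the analysis of APID bounds the Bellman error of one iteration, and it does not show that demonstrations help.

The question is sharpest when we assume only that $Q^*$ can be represented. In that case RL alone can need exponentially many samples, even with linear features [4, 5]. Cloning an optimal expert takes about $D/\varepsilon$ demonstrations for accuracy $\varepsilon$ [3], and it copies any systematic mistakes. A few expert queries can make RL tractable [6], but that result needs an interactive expert and a resettable environment, and it only matches the expert's value.

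Our main contribution is a threshold for removing all three requirements at once. It depends on a coverage constant $\kappa$, which measures how well optimal episodes expose errors in the value class. When the demonstrator's error rate is below $1/(2\kappa)$, a fixed batch of demonstrations lets RL reach any accuracy, from every state (Theorem 1). We need no Bellman completeness, action gap, concentrability or resets. The reason is that the two sources of data control different quantities. Demonstrations bound how *often* we act wrongly, and the current value error bounds how *much* each mistake matters. The bias of observed returns is the product of the two, so it is smaller than the error we are trying to detect.

For linear classes, a convex program close to APID suffices under stronger conditions (Theorem 3 and Corollary 4). We then construct hard environments. They show that the threshold is sharp up to a factor $1-\eta$ (Theorem 5), and that the number of demonstrations is nearly optimal (Theorem 6).

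## 2 Proposed Algorithms

We consider an episodic MDP with horizon $H$, a measurable state space whose states include the time step, and a finite ordered action set $\mathcal A$ with $|\mathcal A|\ge2$. An episode is $(X_t,A_t,R_t)_{t=1}^H$, and $Z_t=(X_t,A_t)$. Rewards are nonnegative and sum to at most $1$ from any state.

For a function $f$ of state-action pairs, let $V_f(x)=\max_af(x,a)$, with $V_f(X_{H+1})=0$. Let $\pi_f(x)$ be the first maximizer. We write $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$, and $\mathbb P^*,\mathbb E^*$ for episodes under $\pi^*$. The *loss* of a policy is the optimal expected return minus its own. Each action of $\pi_f$ loses at most $2\|f-Q^*\|_\infty$, so $\pi_f$ is $2H\|f-Q^*\|_\infty$-optimal from every state.

The learner has a class $\mathcal F$ and a set $\mathcal D_{\rm E}$ of $m$ state-action trajectories without rewards. It then collects a set $\mathcal D_{\rm RL}$ of $n$ episodes with rewards, each started from the initial distribution.

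**General classes.** The algorithm takes parameters $q$ and $s$, explained in Section 3. Set
$$\eta_0=(1-s)q/2,\qquad \alpha=sq/4,\qquad K=\lceil2/s\rceil+1 .$$
Let $S_f$ be the set of trajectories in which every action agrees with $\pi_f$.

*Step 1: use the demonstrations.* Let $\mathcal V$ contain each $f\in\mathcal F$ for which at most a fraction $\eta_0+\alpha$ of $\mathcal D_{\rm E}$ lies outside $S_f$. Choose a list $f_1,\dots,f_K\in\mathcal F$ greedily, so that each $S_{f_k}$ contains as many demonstrations as possible that are not yet covered.

*Step 2: collect RL data.* In each of $n$ episodes, follow $\pi_{f_k}$ for a fresh uniform $k$. Let $N_t$ be the number of listed policies that agree with the first $t$ actions of the episode, with $N_0=K$.

*Step 3: compare candidates.* For $f,g\in\mathcal V$, let $\tau$ be the first step $t$ at which either

- $\pi_f(X_t)\ne\pi_g(X_t)$, or
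- no listed policy both agrees with $A_1,\dots,A_{t-1}$ and plays $\pi_f(X_t)$ at $X_t$.

If there is no such step, let $\tau=H+1$. Define
$$W_{f,g}=\frac K{N_{\tau-1}}\mathbb 1\{A_t=\pi_f(X_t)\text{ for all }t<\tau\},$$
$$T_{f,g,h}=\mathbb 1\{\tau>h\}\,\mathrm{sgn}\big((f-g)(Z_h)\big)\Big(f(Z_h)-\sum_{t=h}^{\tau-1}R_t-V_f(X_\tau)\Big).$$
With $\mathbb E_n$ the average over $\mathcal D_{\rm RL}$, the output is
$$\hat Q\leftarrow\operatorname*{argmin}_{f\in\mathcal V}\ \sup_{g\in\mathcal V,\,h\le H}\big|\mathbb E_n[W_{f,g}T_{f,g,h}]\big|, \tag{1}$$
solved to within $n^{-1/2}$. The test uses observed returns while both candidates endorse the actions taken, and bootstraps only when this ends. The demonstrations make bootstrapping rare.

**Linear classes.** Problem (1) need not be tractable. Suppose now that $Q_\theta=\phi^\top\theta$ with $\phi\in\mathbb R^d$. The slack $V^*(X_t)-Q^*(Z_t)$ is the expected reward forgone at step $t$, so we add the slack variables of APID to the returns. For episodes $i=1,\dots,n$, define
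$$\rho(\theta,\xi)=\frac1{nH}\sum_{i,h}\phi(Z_{ih})\Big(Q_\theta(Z_{ih})-\sum_{t\ge h}R_{it}-\sum_{t>h}\xi_{it}\Big)$$
and solve
$$(\hat\theta,\hat\xi)\leftarrow\operatorname*{argmin}_{\theta,\xi}\ \|\rho(\theta,\xi)\|_2+\frac1n\sum_{i,t}\xi_{it}\quad\text{s.t.}\quad Q_\theta(Z_{it})-\max_{a\in\mathcal A}Q_\theta(X_{it},a)\ge-\xi_{it}\ \text{ for all }i,t. \tag{2}$$
This is a second-order cone program. It has no tuning parameter, and it is solved only once.

## 3 Theoretical Analysis

Throughout, $c$ denotes positive absolute constants, $\delta\in(0,1/2)$, and $\tilde O$ hides logarithmic factors. For $\Delta=f-Q^*$, let
$$\|\Delta\|_*=\max_{h\le H}\mathbb E^*|\Delta(Z_h)|,\qquad M_\Delta=\max_{t\le H,\,a\in\mathcal A}|\Delta(X_t,a)| .$$

**Assumption A1 (Realizability)** The functions in $\mathcal F$ take values in $[0,1]$, and $Q^*\in\mathcal F$. Either $\mathcal F$ is finite and $D=\log(2H|\mathcal F|)$, or it consists of linear functions of $d$ known features and $D=d\log(2H|\mathcal A|)$.

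**Assumption A2 (Demonstrations)** The demonstrations are i.i.d. from a law $\mathbb P_E$ within total variation distance $\eta$ of the law of $(Z_1,\dots,Z_H)$ under $\pi^*$.

**Assumption A3 (Coverage)** There is a finite $\kappa\ge1$ such that $\|f-Q^*\|_\infty\le\kappa\|f-Q^*\|_*$ for all $f\in\mathcal F$.

A1 concerns one function, whereas the analysis of APID assumes that $\mathcal F$ contains the value function of every policy. A2 allows any demonstrator that departs from $\pi^*$ in at most a fraction $\eta$ of episodes. Its errors may be systematic and arbitrarily costly. Breaking a tie differently from $\pi^*$ counts as a departure.

A3 constrains the functions in $\mathcal F$, and not the state distributions of other policies. For linear classes it follows from the usual feature coverage condition
$$\|\phi\|_2\le1,\qquad \frac1H\sum_h\mathbb E^*\big[\phi(Z_h)\phi(Z_h)^\top\big]\succeq\lambda I . \tag{3}$$
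Indeed, $\Delta=\phi^\top v$ satisfies $\|\Delta\|_\infty\le\|v\|_2$ and $\lambda\|v\|_2^2\le\|v\|_2\|\Delta\|_*$, so we may take $\kappa=1/\lambda$.

The parameters $q,s$ express that an error cannot hide in a small set of episodes:
$$\mathbb E^*[M_\Delta\mathbb 1_B]\le(1-s)\|\Delta\|_*\quad\text{for all }\Delta\in\mathcal F-Q^*\text{ and all events }B\text{ with }\mathbb P^*(B)\le q. \tag{4}$$
Under A3, this always holds with $q=(1-s)/\kappa$. We can now state the main result. All proofs are in the supplementary material.

**Theorem 1.** *Suppose A1–A3 hold. Let $s\in(0,1/2]$ and $q\in(0,1]$ satisfy (4) and $2\eta\le(1-s)q$. If*
$$m\ge c\,\frac{D\log(2/(sq))+\log(1/\delta)}{s^2q},$$
*then for any $n$, with probability at least $1-\delta$, the solution of (1) satisfies*
$$\|\hat Q-Q^*\|_\infty\le\frac{c\,\kappa}{s^2}\sqrt{\frac{D+\log(1/\delta)}n}.$$
*In particular, if $2\eta\kappa\le(1-s)^2$, then $m=\tilde O(D\kappa/s^2)$ suffices.*

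The requirement on $m$ involves neither $n$ nor the target accuracy, and the error bound does not involve $\eta$. The learner therefore approaches $\pi^*$ even at states where the demonstrator is always wrong. The horizon enters only through $\log H$ in $D$, although converting the bound into a policy guarantee costs a factor $2H$.

Condition (4) can hold with $q$ much larger than $1/\kappa$. Suppose that for some $\sigma\ge1$, all $\Delta,t,a$ and all $u>0$,
$$\mathbb P^*\big(|\Delta(X_t,a)|>u\|\Delta\|_*\big)\le2e^{-u^2/\sigma^2}.$$
Integrating a union bound gives $\mathbb E^*[M_\Delta\mathbb 1_B]\le\sigma q\big(1+\sqrt{\log(2H|\mathcal A|/q)}\big)\|\Delta\|_*$. So (4) holds with $s=1/2$ and $1/q=O(\sigma\sqrt{\log(2\sigma H|\mathcal A|)})$. In this case the tolerated error rate is free of the dimension, and $\tilde O(\sigma D)$ demonstrations suffice.

Random errors in the recorded actions can be far more frequent than systematic ones.

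**Corollary 2.** *Suppose $\mathcal F$ is finite, A1 and A3 hold, and (4) holds with $s=1/2$. Let the demonstrations be independent optimal episodes in which each recorded action is independently kept with probability $p_0>0$, and otherwise replaced by a uniform action. Then $m\ge12\log(|\mathcal F|/\delta)/(p_0^2q)$ demonstrations and $n+\tilde O(D/q)$ episodes give the error bound of Theorem 1 with probability at least $1-2\delta$.*

We next turn to the convex program. Its guarantee is purely offline.

**Theorem 3.** *Let $Q^*=\phi^\top\theta^*$ with $\|\phi\|_2\le1$. Suppose the $n$ episodes are i.i.d. from a possibly unknown policy $\beta$ such that $\frac1H\sum_h\mathbb E^\beta[\phi(Z_h)\phi(Z_h)^\top]\succeq\lambda I$. Suppose also that $\beta$ takes at most $\lambda/8$ suboptimal actions per episode in expectation. If $n\ge cH^2\log(6/\delta)/\lambda^2$, then with probability at least $1-\delta$ the solution of (2) satisfies*
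$$\|Q_{\hat\theta}-Q^*\|_\infty\le\|\hat\theta-\theta^*\|_2\le\frac{8H}\lambda\sqrt{\frac{2\log(6/\delta)}n}.$$

The policy $\beta$ may be deterministic, so the data need not contain the optimal action at any state where $\beta$ errs. We can obtain a suitable $\beta$ by cloning the demonstrations.

**Corollary 4.** *Suppose $Q^*$ is linear, and A2 and (3) hold. If $\eta\le\lambda/(cdH)$ and $m\ge c(HD/\lambda)\log(2H/(\lambda\delta))$, then a polynomial-time algorithm finds, with probability at least $1-\delta$, a policy that is $\varepsilon$-optimal from every state. For $\varepsilon\le1$ it uses $O(H^4\log(1/\delta)/(\lambda\varepsilon)^2)$ episodes.*

## 4 Hard Environments

We now test the two requirements of Theorem 1 against arbitrary learners, with no limit on computation.

### 4.1 Inaccurate Demonstrations

**Theorem 5.** *Let $\eta\le1/2$, $2\eta(1-\eta)\kappa\ge1$ and $2^{H-2}\ge4/\eta$. There is a family of two-action MDPs with demonstrators satisfying A1–A3, with $|\mathcal F|=2^{H-2}$, such that the following holds. Any learner with unlimited demonstrations and $n\le2^{H-4}$ episodes has expected loss at least $\eta/2$ on some member.*

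Together, Theorems 1 and 5 place the worst-case threshold at
$$\eta=\frac{1+O(1/\kappa)}{2\kappa}.$$
A fixed factor below it, the cost of RL is polynomial. Above it, the cost is exponential in the horizon. The situation resembles decoding: $\mathcal F$ acts as a code with relative distance $1/\kappa$, and RL corrects errors up to half that distance.

### 4.2 Few Demonstrations

**Theorem 6.** *Let $k$ be a sufficiently large multiple of $4$, $d\ge2(k+1)^4$ and $\mu\in(0,1/2]$. There is a family of MDPs with $H=k(k+2)$, $k+1$ actions and common $d$-dimensional features, in which $Q^*$ is linear and (3) holds with $\lambda=c\min\{\mu/k^6,1/d\}$. Any learner using $n\le e^{ck}$ episodes has expected loss at least $\mu/12$ on some member, in each of two cases:*

*(a) it receives $m\le d/(160k\mu)$ demonstrations from $\pi^*$;*

*(b) it receives any number of demonstrations from a certain demonstrator with $\eta=\mu$.*

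Let $\varepsilon$ and $\lambda$ lie between an inverse polynomial in $d$ and $c/d$. Take $k\approx\log^2d$ and $\mu\asymp\max\{\varepsilon,k^6\lambda\}$, so that $e^{ck}$ is superpolynomial. Cloning needs $\tilde O(d/\varepsilon)$ exact demonstrations, and Theorem 1 needs $\tilde O(d/\lambda)$. Part (a) shows that the smaller of these cannot be improved. In this range, the worst-case number of exact demonstrations that makes loss $\varepsilon$ attainable with polynomially many episodes is
$$\tilde\Theta\Big(\frac d{\max\{\varepsilon,\lambda\}}\Big).$$
Imitation has to bring the error down to about $\lambda$, and RL can do the rest. For $\varepsilon\le\lambda$, part (b) similarly puts the tolerable error rate at $\tilde\Theta(\lambda)$.

## 5 Discussion

We showed that, under $Q^*$-realizability and coverage, a fixed batch of sufficiently accurate demonstrations makes RL tractable at every accuracy. To our knowledge, this is the first such guarantee for passive demonstrations with systematic errors.

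The closest work in its goals is that of Amortila et al. [6]. They use $\tilde O(d)$ interactive queries and resets to match an expert whose state-value function is linear, and they treat linear action values under deterministic dynamics. They need no coverage. Theorem 6 shows that passive demonstrations cannot do without it.

Value-based imitation matches the expert using either interactive queries [15] or realizability of the values of the learner's policies [16]. Hybrid RL [17] assumes Bellman completeness and low bilinear rank. Demonstration-regularized RL [18] treats tabular and linear MDPs, which are tractable without demonstrations. Offline RL remains hard with linear values and feature coverage [14], and with completeness and partial coverage [19]. Theorem 3 shows that a rarely erring behaviour policy removes the first of these obstacles. Chen et al. [20] found a hardness threshold in the discount factor for offline evaluation. In our analysis, the probability of bootstrapping plays the role of that factor.

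Several ingredients come from earlier work. Cutting returns at non-greedy actions is due to Watkins [7], pairwise comparison of value functions to Xie and Jiang [8], and reuse of trajectories across policies to Kearns et al. [9]. The identity behind (2) appears in structural nested models [10] and in corrected returns [11]. The proof of Theorem 3 follows the pattern of $\ell_1$ decoding [12]. Condition (3) is akin to that of [13]. The maze in the proof of Theorem 6 is a variant of the construction in [5].

Our results assume a finite horizon and exact realizability, and $\kappa$ can be large for rich classes. It remains open whether a polynomial-time algorithm can avoid the extra factors of $H$ and $d$ in Corollary 4.

---

# Supplementary Material

## A Auxiliary Results

We use three standard inequalities, each valid with probability at least $1-\delta$ for $r$ i.i.d. samples. We make the usual measurability assumptions on suprema.

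**(C1)** For a family of sets of VC dimension $V$, $\sup|\hat P-P|\le c\sqrt{(V+\log(1/\delta))/r}$ [21].

**(C2)** Let $\Pi$ be the growth function of a family of sets, and let $\gamma=(\log\Pi(2r)+\log(8/\delta))/r$. Every set satisfies $|\hat P-P|\le2\sqrt{\gamma\max\{P,\hat P\}}$ [21, Theorem 5.1]. Solving the quadratic gives
$$|\hat P-P|\le2\sqrt{\gamma\min\{P,\hat P\}}+4\gamma .$$

**(C3)** The average of centred vectors of norm at most $b$ in a Hilbert space has norm at most $b\sqrt{2\log(2/\delta)/r}$ [22].

**Lemma 7 (Complexity).** *Under A1, the family $\{S_f\}$ has VC dimension at most $cD$. For any fixed list of policies, so does the family of sets $\{W_{f,g}T_{f,g,h}>y\}$ indexed by $f,g,h,y$.*

*Proof.* For finite $\mathcal F$, the two families induce at most $|\mathcal F|$ and $H|\mathcal F|^2(r+1)$ patterns on $r$ episodes.

In the linear case, let $f=Q_\theta$ and $g=Q_{\theta'}$. Membership of an episode is determined by $h$ and the signs of $O(H^2|\mathcal A|^2)$ affine functions of $(\theta,\theta',y)$. These are the comparisons between actions under $f$ and under $g$, the values $(f-g)(Z_h)$, and the comparisons with $y$ for each possible sign, $h$, $\tau$ and greedy action at $X_\tau$. Any $N\ge p$ affine functions on $\mathbb R^p$ have at most $(cN/p)^p$ sign patterns. Shattering $r\ge 2d+1$ episodes therefore requires $2^r\le H(crH^2|\mathcal A|^2/d)^{2d+1}$, which gives $r\le cD$. The argument for $\{S_f\}$ is the same, and it applies to all $\theta\in\mathbb R^d$. ∎

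**Lemma 8 (Change of measure).** *Let $T$ be a bounded function of the history $(X_1,A_1,R_1,\dots,X_\tau)$, where $\tau$ is the stopping time of the pair $f,g$. For an episode of Step 2,*
$$\mathbb E[W_{f,g}T]=\mathbb E^{\pi_f}[T]=\mathbb E^{\pi_g}[T].$$

*Proof.* The event $\{\tau=t\}$ is determined by the history up to $X_t$. Take as reference the law of this history under uniformly random actions. Under Step 2 it has density $|\mathcal A|^{t-1}N_{t-1}/K$. Under $\pi_f$ it has density $|\mathcal A|^{t-1}\mathbb 1\{A_u=\pi_f(X_u)\text{ for }u<t\}$.

On $\{\tau=t\}$, this indicator equals the corresponding one for $\pi_g$. When it equals $1$, the definition of $\tau$ gives $N_{t-1}\ge1$. Thus $W_{f,g}$ is the likelihood ratio on $\{\tau=t\}$. Sum over $t$. ∎

## B Proof of Theorem 1

Write $S^*=S_{Q^*}$ and $U=\bigcup_kS_{f_k}$, and let $\hat{\mathbb P}_E$ be the empirical law of the demonstrations.

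**The demonstrations make stopping rare.** Apply (C2) to the complements $S_f^c$. By Lemma 7, Sauer's lemma and the choice of $m$, the quantity $\gamma$ is at most a small constant times $s^2q$. Hence the deviation is at most $\alpha$ for every set whose true or empirical probability is at most $q$. Since $\mathbb P_E((S^*)^c)\le\eta\le\eta_0$, we obtain
$$Q^*\in\mathcal V,\qquad \mathbb P_E(S_f^c)\le\eta_0+2\alpha\quad\text{for all }f\in\mathcal V. \tag{5}$$

Next we show that $\hat{\mathbb P}_E(S^*\setminus U)\le\alpha$. The first greedy choice covers at least $\hat{\mathbb P}_E(S^*)\ge1-\eta_0-\alpha$. If the claim failed, each later choice would add more than $\alpha$, because $Q^*$ is always available. But $(K-1)\alpha\ge q/2>\eta_0+\alpha$, so the total would exceed $1$.

Now apply (C2) to all sets of the form $S^*\setminus(S_{g_1}\cup\dots\cup S_{g_K})$. Their log growth function is at most $K$ times that of $\{S_f\}$. Since $K\le3/s$, the choice of $m$ gives $\gamma\le\alpha/16$. Therefore
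$$\mathbb P_E(S^*\setminus U)\le2\alpha. \tag{6}$$
We take (5) and (6) to hold together with probability at least $1-\delta/2$.

The common part $\mathbb P_E\wedge\mathbb P^*$ of the two trajectory laws has mass at least $1-\eta$. It is carried by $S^*$ and dominated by both laws. So, for every $f\in\mathcal V$,
$$\mathbb P^*(S_f\cap U)\ge1-\eta-\mathbb P_E(S_f^c)-\mathbb P_E(S^*\setminus U)\ge1-2\eta_0-4\alpha=1-q .$$
On an optimal episode in $S_f\cap U$, the stopping time of the pair $(f,Q^*)$ is $H+1$. For this pair we thus have
$$\mathbb P^*(\tau\le H)\le q. \tag{7}$$

**The true function passes every test.** Under $\pi^*$ we have $V^*(X_t)=Q^*(Z_t)$. Hence, for the stopping time of any pair,
$$\mathbb 1\{\tau>h\}\Big(Q^*(Z_h)-\sum_{t=h}^{\tau-1}R_t-V^*(X_\tau)\Big)=\sum_{t=h}^H\mathbb 1\{\tau>t\}\big(Q^*(Z_t)-R_t-V^*(X_{t+1})\big). \tag{8}$$
By the Bellman equation, term $t$ has mean zero given the history up to $Z_t$. So (8) has mean zero after multiplication by any bounded function of $Z_h$. Lemma 8 now gives
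$$\mathbb E[W_{Q^*,g}T_{Q^*,g,h}]=0\quad\text{for all }g,h. \tag{9}$$

**Every other candidate fails a test.** Fix $f\in\mathcal V$, let $\Delta=f-Q^*$, and take $g=Q^*$. Apply Lemma 8, and subtract (8) multiplied by $\mathrm{sgn}\,\Delta(Z_h)$. This yields
$$\mathbb E[W_{f,Q^*}T_{f,Q^*,h}]=\mathbb E^*\Big[\mathbb 1\{\tau>h\}\Big(|\Delta(Z_h)|-\mathrm{sgn}(\Delta(Z_h))\,(V_f-V^*)(X_\tau)\Big)\Big].$$
There are three cases for the integrand.

- If $\tau=H+1$, it equals $|\Delta(Z_h)|$.
- If $h<\tau\le H$, it is at least $|\Delta(Z_h)|-M_\Delta$, because $|V_f-V^*|(x)\le\max_a|\Delta(x,a)|$.
- If $\tau\le h$, it is $0$, which is also at least $|\Delta(Z_h)|-M_\Delta$.

Choose $h$ attaining $\|\Delta\|_*$. By (7) and (4),
$$\mathbb E[W_{f,Q^*}T_{f,Q^*,h}]\ge\|\Delta\|_*-\mathbb E^*\big[M_\Delta\mathbb 1\{\tau\le H\}\big]\ge s\|\Delta\|_* . \tag{10}$$

**Conclusion.** Condition on the demonstrations. The variables $W_{f,g}T_{f,g,h}$ lie in $[-2K,2K]$. Apply (C1) and Lemma 7 to their level sets, and integrate over the level $y$. With probability at least $1-\delta/2$, all their empirical means are within
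$$e_n=cK\sqrt{(D+\log(1/\delta))/n}$$
of their expectations. We may assume $e_n\ge n^{-1/2}$.

By (5) and (9), $Q^*$ is feasible in (1) with objective at most $e_n$. So $\hat Q$ has objective at most $2e_n$, and (10) gives $s\|\hat Q-Q^*\|_*\le3e_n$. Assumption A3 and $K\le3/s$ complete the proof. ∎

*Proof of Corollary 2.* Let $Y_f$ be the number of recorded actions in one demonstration that match $\pi_f$, minus the number that match $\pi^*$. Given the states, each step with $\pi_f\ne\pi^*$ contributes an independent variable in $[-1,1]$ with mean $-p_0$. By Hoeffding's lemma,
$$\mathbb Ee^{p_0Y_f}\le1-\mathbb P^*(S_f^c)\big(1-e^{-p_0^2/2}\big)\le\exp\big(-p_0^2\,\mathbb P^*(S_f^c)/3\big).$$
By Markov's inequality and a union bound, the $f$ with the most matches satisfies $\mathbb P^*(S_f^c)\le q/4$ with probability at least $1-\delta$. Episodes of $\pi_f$ then satisfy A2 with $\eta=q/4$. Use $\tilde O(D/q)$ of them as the demonstrations in Theorem 1. ∎

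## C Proof of Theorem 3

Let $\xi^*_{it}=V^*(X_{it})-Q^*(Z_{it})$. The pair $(\theta^*,\xi^*)$ is feasible in (2). Define
$$\rho^*=\rho(\theta^*,\xi^*),\qquad\hat\rho=\rho(\hat\theta,\hat\xi),\qquad v=\hat\theta-\theta^*,\qquad u=\hat\xi-\xi^* .$$
Let $\hat\Sigma=\frac1{nH}\sum_{i,h}\phi(Z_{ih})\phi(Z_{ih})^\top$, with smallest eigenvalue $\hat\lambda$. Let $\hat\nu$ be the average number of suboptimal actions per episode.

At an optimal action, $\xi^*_{it}=0$ and $\hat\xi_{it}\ge0$, so $u_{it}\ge0$. At any other action, feasibility gives $u_{it}\ge-2\|v\|_2$. Optimality in (2) gives $\frac1n\sum u_{it}\le\|\rho^*\|_2-\|\hat\rho\|_2$. Using $|x|=x+2\max\{-x,0\}$, we get
$$\frac1n\sum_{i,t}|u_{it}|\le\|\rho^*\|_2-\|\hat\rho\|_2+4\hat\nu\|v\|_2 . \tag{11}$$
By the definition of $\rho$,
$$\hat\Sigma v=\hat\rho-\rho^*+\frac1{nH}\sum_{i,h}\phi(Z_{ih})\sum_{t>h}u_{it}.$$
The last term has norm at most the left side of (11). Taking norms, the terms in $\hat\rho$ cancel, and
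$$(\hat\lambda-4\hat\nu)\|v\|_2\le2\|\rho^*\|_2 . \tag{12}$$

In any episode,
$$Q^*(Z_h)-\sum_{t\ge h}R_t-\sum_{t>h}\xi^*_t=\sum_{t\ge h}\big(Q^*(Z_t)-R_t-V^*(X_{t+1})\big).$$
This quantity has mean zero given the history up to $Z_h$, and absolute value at most $H$. So $\rho^*$ is an average of $n$ i.i.d. centred vectors of norm at most $H$. By (C3), $\|\rho^*\|_2\le H\sqrt{2\log(6/\delta)/n}$ with probability at least $1-\delta/3$.

Apply (C3) also to $\hat\Sigma$, in Frobenius norm, and to $\hat\nu$. For the stated $n$, we have $\hat\lambda\ge7\lambda/8$ and $\hat\nu\le5\lambda/32$, each with probability at least $1-\delta/3$. Then $\hat\lambda-4\hat\nu\ge\lambda/4$, and (12) gives the result. ∎

*Proof of Corollary 4.* For each demonstrated pair $(x,a)$, impose $Q_\theta(x,a)-Q_\theta(x,b)\ge1$ for each action $b$ before $a$, and $Q_\theta(x,a)-Q_\theta(x,b)\ge0$ for each $b$ after $a$. A large multiple of $\theta^*$ satisfies all constraints from demonstrations in $S^*$.

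While the system is infeasible, find a minimal infeasible subsystem by linear programming, and discard the demonstrations that it involves. By Helly's theorem, each round discards at most $d+1$ demonstrations. At least one of them lies outside $S^*$. With probability at least $1-\delta/4$, at most $2\eta m+c\log(1/\delta)$ demonstrations lie outside $S^*$.

Let $\theta$ solve the final system, and let $\beta=\pi_{Q_\theta}$. This policy agrees with every remaining demonstration. By (C2), Lemma 7 and A2, with total probability at least $1-\delta/2$,
$$p:=\mathbb P^*(S_{Q_\theta}^c)\le c\Big(d\eta+\frac{d\log(1/\delta)+D\log(em/D)}m\Big)\le\frac\lambda{16H}.$$
Episodes of $\beta$ and $\pi^*$ can be coupled to coincide with probability $1-p$. Hence $\beta$ takes at most $Hp\le\lambda/16$ suboptimal actions in expectation, and its feature covariance is at least $(\lambda-p)I\succeq(\lambda/2)I$. Run $\beta$, apply Theorem 3 with $\lambda/2$ and $\delta/2$, and output the greedy policy. ∎

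## D Proof of Theorem 5

Let $\mathcal J$ be the set of $N=2^{H-2}$ words in $\{0,1\}^{H-1}$ that begin with $1$. The initial state is a vector $x\in\{0,1\}^{\mathcal J}$ of independent Bernoulli$(\eta)$ entries. The first action has no effect. Later states record $x$ and the actions taken from step 2 onward. In MDP $j\in\mathcal J$, the only reward is $x_j\mathbb 1\{(A_2,\dots,A_H)=j\}$, paid at step $H$.

The optimal action-value function $Q_j$ equals $x_j$ at step 1. At step $h\ge2$ it equals $x_j\mathbb 1\{(A_2,\dots,A_h)\text{ is a prefix of }j\}$. Take $\mathcal F=\{Q_j\}$. For $i\ne j$,
$$\|Q_i-Q_j\|_\infty\le1,\qquad\mathbb E|(Q_i-Q_j)(Z_1)|=2\eta(1-\eta)\ge1/\kappa,$$
so A1 and A3 hold. The demonstrator always plays $0$. It departs from $\pi^*$ exactly when $x_j=1$, so A2 holds. Its demonstrations do not depend on $j$.

Draw $j$ uniformly, and run the learner with all rewards set to zero. This run is independent of $j$ and tries at most $n$ words. It coincides with the true run unless it tries $j$. Its output policy plays $j$ with probability at most $1/N$. Since the optimal return is $\eta$, the expected return of the true output is at most $\eta n/N+1/N\le\eta/2$. ∎

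## E Proof of Theorem 6

**Construction.** Let $p\le(k+1)^4$ be the number of sets $T\subseteq[k]$ with $|T|\le4$, and let $\chi_T(j)=\prod_{i\in T}j_i$. An MDP is indexed by bits $u\in\{\pm1\}^{d-p}$ and a word $j\in\{\pm1\}^k$ whose Hamming distance from $\mathbf 1$ is at least $k/4$. Put $\zeta=e^{-k}/d$ and
$$\theta^*=\big((\chi_T(j))_{|T|\le4},\ \zeta u\big).$$
Define
$$\psi(x)=1-\frac x{2k}+\Big(\frac x{2k}\Big)^2,\qquad v=\frac14\psi(\mathrm{dist}(\mathbf 1,j)).$$
On $[0,k]$, the function $\psi$ decreases from $1$ to $3/4$, and $\psi(k/4)\le0.9$. It is log-convex, since $\psi''\psi-\psi'^2$ is a positive multiple of $1+2z-2z^2$ with $z=x/(2k)$.

The actions are $0,\dots,k$. A *terminal reward of mean $z$* pays $1/2$ with probability $2z$, and nothing otherwise. An episode that ends early continues through states with zero reward and zero features. An episode is *common* with probability $1-\mu$ and *rare* otherwise.

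*Common episodes.* The state shows a uniform index $i\in[d-p]$ and a uniform sign $\sigma$. Actions have no effect. Step $H$ gives a terminal reward of mean $(1+\sigma\zeta u_i)/4$.

*The lock.* Fix $k$ disjoint blocks of indices of $u$, each of size $b=\lfloor(d-p)/k\rfloor\ge d/(4k)$. At step $t\le k$ of a rare episode, the state shows a uniform index $i_t$ from block $t$, along with the earlier indices and guesses. Actions $0$ and $1$ guess $u_{i_t}=-1$ and $u_{i_t}=+1$. Any other action ends the episode. A correct guess earns $1/(2k)$ with probability $k\zeta$. After step $k$, the agent enters the probe if all guesses were correct, and the maze otherwise.

*The probe.* The state shows a uniform set $T$ with $|T|\le4$ and a uniform sign $\sigma$. Every action ends the episode with a terminal reward of mean $v+\sigma\chi_T(j)/8$.

*The maze.* A state consists of a round $r\le k$, an anchor $y\in\{\pm1\}^k$, a weight $w$ and a set $I\subseteq[k]$. The initial values are $(1,\mathbf 1,1/4,\emptyset)$.

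- An action $i\in[k]\setminus I$ adds $i$ to $I$.
- Action $0$ is allowed when $|I|\ge k/4$, and it closes the round. Let $y'$ be $y$ with the bits in $I$ flipped, and let $w'=w\psi(|I|)$. If $r=k$ or $\mathrm{dist}(y',j)<k/4$, the episode ends with a terminal reward of mean $w'\psi(\mathrm{dist}(y',j))$. Otherwise the next state is $(r+1,y',w',\emptyset)$.
- Any other action ends the episode without reward.

The maze takes at most $k(k+1)$ steps, so the horizon suffices. The total reward is at most $1$.

**Realizability.** In the maze, let $E=\{i:y_i\ne j_i\}$ and $G(I)=w\psi(|I\cup E|)\psi(|I\setminus E|)$. We claim that $V^*=G(I)$ whenever $|E|\ge k/4$.

By backward induction on rounds, closing with a set $I'\supseteq I$ is worth $w\psi(|I'|)\psi(|I'\triangle E|)$. Removing elements outside $I\cup E$ from $I'$ only increases this expression. For $I\subseteq I'\subseteq I\cup E$, the two arguments of $\psi$ are $|I\cup E|-e$ and $|I\setminus E|+e$ for some $0\le e\le|E|$. Both lie between $|I\setminus E|$ and $|I\cup E|$, and their sum is fixed. By log-convexity, the product is largest at $e=0$. This corresponds to $I'=I\cup E$, which is allowed because $|E|\ge k/4$. The claim follows.

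Hence the allowed actions have values
$$Q^*(\cdot,i)=G(I\cup\{i\}),\qquad Q^*(\cdot,0)=w\psi(|I|)\psi(|I\triangle E|), \tag{13}$$
and the others have value zero. To make the state space independent of $j$, include all maze states reachable when the distance test is ignored. Those with $|E|<k/4$ are never reached in MDP $j$. At those states, let each action end the episode with a terminal reward whose mean is given by these same formulas.

The set sizes in (13) are affine in $j$. So each value is a polynomial in $j$ of degree at most $4$, bounded by $1/4$ on $\{\pm1\}^k$. We take its coefficients in the basis $(\chi_T)$ as the feature vector. By Parseval's identity, this vector has norm at most $1/4$.

The maze and the probe both have expected optimal value $v$. Therefore a guess $a\in\{\pm1\}$ at step $t$ of the lock has value
$$v+\zeta(1+au_{i_t})/4+(k-t)\zeta/2 .$$
This value, the probe values and the common values are all linear in $\theta^*$. Their coefficient vectors do not depend on $(j,u)$ and have norm at most $1$. The policy $\pi^*$ guesses correctly at every step and enters the probe.

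**Coverage.** Average over the sign $\sigma$. Common episodes contribute at least $1/(32d)$ times the identity on the coordinates of $u$. The probe contributes at least $\mu/(64pH)$ times the identity on the first $p$ coordinates. All other contributions are positive semidefinite. Since $pH=O(k^6)$, condition (3) holds with the stated $\lambda$.

**Hardness.** Draw $j$ and $u$ independently and uniformly from their allowed sets. In case (b), the demonstrator follows $\pi^*$ in common episodes and ends rare episodes at once. It has $\eta=\mu$ and reveals nothing about $(j,u)$.

In case (a), the demonstrations are independent of $j$, because they contain no rewards and never enter the maze. Each rare demonstration reveals one bit per block. Since $\mu m\le b/40$, Markov's inequality shows that with probability at least $19/20$, at least half of each block remains unseen. Condition on demonstrations with this property. The unseen bits are then still independent and uniform.

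Consider a null environment in which common rewards have mean $1/4$, the lock always leads to the maze, the distance test is ignored, and rare episodes pay nothing. Run the learner there for $n$ episodes, and then run its output policy for one rare episode. This run is independent of $j$ and of the unseen bits. Couple it with the true run. In any given episode, the two runs can separate only in the following ways.

1. All $k$ guesses are correct. Each index is independently unseen with probability at least $1/2$, so this has probability at most $(3/4)^k$.
2. A reward differs in the lock or in a common episode. This has probability at most $(k^2+1)\zeta$.
3. One of at most $k$ new anchors is at distance less than $k/4$ from $j$. The allowed words form at least half of the cube, so Hoeffding's inequality bounds this probability by $2ke^{-k/8}$.
4. The last round pays a reward. Each round multiplies the weight by at most $0.9$, so this has probability at most $0.9^k$.

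For $n\le e^{ck}$ with $c$ small and $k$ large, the runs separate with probability at most $1/20$. The output policy therefore earns at most $1/10$ in expectation in a rare episode, while $\pi^*$ earns at least $v\ge3/16$. In common episodes all policies earn the same. The expected loss, averaged over $(j,u)$, is at least $\mu(3/16-1/10)\ge\mu/12$. ∎
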